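# When Is Some Minimum Cut Basis Fundamental?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a connected graph with positive edge weights, a Gomory–Hu tree yields a minimum cut basis, and hence a lower bound on the weight of every fundamental cut basis. We study the problem of deciding whether this bound is attained, that is, whether some Gomory–Hu tree is a spanning tree of the graph. Its complexity depends on the *spread*, the ratio of the largest to the smallest pairwise minimum cut value. The problem is polynomial for spread at most 3/2. It is NP-complete under every larger bound on the spread, even if only two cut values occur.

In planar graphs the problem is polynomial for every fixed bound on the spread. Without such a bound it is NP-complete, even for unit weights, and so is deciding whether a planar graph has a fundamental minimum cycle basis. More generally, we determine the complexity of the cut problem for every fixed minor-closed class of graphs and every fixed bound on the spread.

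**Keywords:** cut basis, cycle basis, Gomory–Hu tree, computational complexity, graph minors

## 1 Introduction

Consider a connected simple graph $G=(V,E)$ with $n\ge2$ vertices and positive integer edge weights $w$. For $X\subseteq V$ let $d(X)$ be the weight of the cut $(X,V\setminus X)$, and let $\lambda(u,v)$ be the least weight of a cut separating $u$ from $v$. We call $\lambda_{\max}/\lambda_{\min}$, the ratio of the extreme values of $\lambda$, the *spread* of the network.

Each edge of a tree $T$ on $V$ defines a cut of $G$, whether or not $T$ is a subgraph of $G$. These $n-1$ cuts form a basis of the cut space, of weight

$$z(T)=\sum_{uv\in E}w_{uv}\,\ell_T(u,v),\tag{1.1}$$

where $\ell_T(u,v)$ is the number of edges on the $u$-$v$ path in $T$. The basis is *fundamental* if $T$ is a spanning tree of $G$. The tree is a *cut tree*, or Gomory–Hu tree, if the cut of each of its edges $uv$ has weight $\lambda(u,v)$. A cut tree that is a spanning tree of $G$ will be called a *cut subtree*.

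Bunke, Hamacher, Maffioli and Schwahn [BHMS07] study the problems MinDB and MinFDB of finding a lightest cut basis and a lightest fundamental one. The first is solved by a cut tree, and the second is NP-hard. They measure their heuristics for MinFDB against the optimum of MinDB, and one heuristic stops if the computed cut tree happens to lie in $G$. This test can miss a cut subtree, because cut trees are not unique. In the unit 4-cycle, for instance, the spanning paths and the stars are all cut trees. We therefore ask:

> **TightDB.** Do MinDB and MinFDB have the same optimum? Equivalently, does $(G,w)$ have a cut subtree?

Two earlier results are close to this question. Naves and Shepherd [NS18] characterize the graphs whose connected subgraphs have cut subtrees for *all* weights: each block must be outerplanar or $K_4$. Atalig et al. [ACD+26] decide in near-linear time whether a $K$-edge-connected graph has a spanning tree of congestion $K$, which is TightDB for unit weights and spread 1. We know of no earlier study of the general decision problem.

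For cycle bases, finding a lightest (strictly) fundamental one is NP-hard [DPK82], even in planar graphs [Rei16]. Hardness of an optimization problem does not, however, tell us whether it is hard to recognize that a particular lower bound is attained.

Our main result is the following classification of TightDB for graphs in a fixed minor-closed class $\mathcal G$ and spread at most a fixed $\rho$. An *apex graph* is one that can be made planar by deleting a vertex.

| The class $\mathcal G$ | $\rho\le 3/2$ | $3/2<\rho<\infty$ | $\rho=\infty$ |
|---|---|---|---|
| misses a planar graph | polynomial | polynomial | polynomial |
| contains all planar graphs, misses an apex graph | polynomial | polynomial | NP-complete |
| contains all apex graphs | polynomial | NP-complete | NP-complete |

The last row includes the class of all graphs. Apex graphs also mark the boundary of tractability for spanning trees of constant congestion in unweighted graphs [BFG+12]. Here only the ratio of the cut values is bounded, and networks with a cut subtree may have arbitrarily large treewidth.

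Section 2 contains the algorithms. Section 3 shows that the constant 3/2 is best possible. Section 4 treats planar graphs and cycle bases and completes the classification. We close with some open questions.

## 2 Solving the problem for bounded spread

We begin with known facts [GH61], [Hu74], [dP95]; see also [DRW26].

**Proposition 2.1.** *Cut trees exist and can be computed in polynomial time. In a cut tree, $\lambda(u,v)$ is the least cut weight of an edge on the $u$-$v$ path. For a tree $T$ on $V$ the following are equivalent:*

*(a) $T$ is a cut tree;*

*(b) the cuts of $T$ form a minimum cut basis;*

*(c) $T$ minimizes $z$ among all trees on $V$.*

*Proof.* The first two statements are from [GH61]. Theorem 2.5 of [BHMS07] gives (a) ⇒ (b), and since cut trees exist, (b) ⇔ (c). By Lemma 2.3 there, a minimum basis contains a minimum $u$-$v$ cut for all $u,v$. Only one cut of $T$ separates the ends of a given tree edge, so (b) ⇒ (a). □

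Thus the two formulations of TightDB agree, and the problem is in NP.

A cut subtree will be assembled from its rooted subtrees. The difficulty is to choose the subtrees below a vertex of high degree, which is an exact cover problem. We show that the sets involved can overlap only in a restricted way.

Fix a vertex $u$. A *branch at $u$* is a set $W\subseteq V\setminus\{u\}$ that contains a neighbour $v$ of $u$ with $d(W)=\lambda(u,v)$. Any such $v$ is a *root* of $W$. A branch induces a connected subgraph, since otherwise the component containing a root would give a lighter cut.

**Lemma 2.2.** *Let $W,W'$ be branches at $u$ with roots $v,v'$.*

*(a) If $v\in W'$, then $W\cup W'$ is a branch.*

*(b) If $v\notin W'$ and $v'\notin W$, then $W\setminus W'$ is a branch with root $v$, and no edge joins $W\cap W'$ to $V\setminus(W\cup W')$.*

*Proof.* In case (a) we have $d(W\cap W')\ge\lambda(u,v)=d(W)$. Submodularity gives $d(W\cup W')\le d(W')=\lambda(u,v')$.

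In case (b) we have $d(W\setminus W')\ge d(W)$ and $d(W'\setminus W)\ge d(W')$. Write $w(A,B)$ for the total weight of the edges between $A$ and $B$. Both claims follow from positivity of the weights and the identity

$$d(W)+d(W')=d(W\setminus W')+d(W'\setminus W)+2w\bigl(W\cap W',V\setminus(W\cup W')\bigr).\qquad\square$$

For $Z\subseteq V\setminus\{u\}$ let $W_1,\dots,W_k$ be the inclusion-maximal branches at $u$ contained in $Z$. Let $H_Z$ be the graph on $\{1,\dots,k\}$ in which $i\neq j$ are adjacent if $O_{ij}=W_i\cap W_j$ is nonempty. Put $P_i=W_i\setminus\bigcup_{j\ne i}W_j$. The second statement in (a) below is of the same kind as the three-star lemma of Dinitz and Vainshtein [DV94].

**Lemma 2.3.**

*(a) No neighbour of $u$ lies in two of the $W_i$, and no vertex lies in three.*

*(b) Every degree in $H_Z$ is less than $2\lambda_{\max}/\lambda_{\min}$.*

*(c) The graph obtained from $H_Z$ by adding a vertex adjacent to all others is a minor of $G$.*

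*(d) If $Z$ is partitioned into branches, then each part is contained in exactly one $W_i$, and the union $Z_i$ of the parts contained in $W_i$ is a branch.*

*Proof.* Let $v_i$ be a root of $W_i$. Maximality and Lemma 2.2(a) give $v_i\notin W_j$ for $j\ne i$. Hence Lemma 2.2(b) applies to any two of these sets.

(a) No edge joins $O_{ij}$ to a vertex outside $W_i\cup W_j$, and in particular none joins it to $u$. Suppose that $I=W_1\cap W_2\cap W_3$ is nonempty. Choose an edge $xy$ with $x\in I$ and $y\notin I$, say $y\notin W_3$. Since $x\in O_{13}\cap O_{23}$, we get $y\in W_1\cap W_2$. The branches $W_1\setminus W_3$ and $W_2\setminus W_3$, with roots $v_1$ and $v_2$, both contain $y$ and both avoid $x$. This contradicts Lemma 2.2(b).

(b) Let $j$ be adjacent to $i$. From $d(W_i\setminus O_{ij})=d(W_i)$ we obtain

$$w(O_{ij},V\setminus W_i)=w(O_{ij},W_i\setminus O_{ij})=d(O_{ij})/2\ge\lambda_{\min}/2 .$$

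The sets $O_{ij}$ are disjoint and avoid $v_i$. Therefore

$$\deg(i)\,\lambda_{\min}/2+w_{uv_i}\le d(W_i)\le\lambda_{\max},$$

and the claim follows because $w_{uv_i}>0$.

(c) By repeated use of Lemma 2.2(b), removing any collection of the other sets $W_j$ from $W_i$ leaves a branch. So $P_i$ and $P_i\cup O_{ij}$ induce connected subgraphs. The sets $B_i=P_i\cup\bigcup_{j>i}O_{ij}$ are thus connected. They are disjoint, and each contains a neighbour of $u$. If $i<j$ are adjacent, then an edge joins $O_{ij}\subseteq B_i$ to $P_j\subseteq B_j$, because $P_j\cup O_{ij}$ is connected. Contracting the sets $B_i$ gives the minor.

(d) Each part lies in some $W_j$. Its root is a neighbour of $u$, and so lies in no other $W_i$. Also, the part containing $v_i$ must lie in $W_i$. Thus a part not contained in $W_i$ avoids $v_i$ and has its root outside $W_i$. Remove these parts from $W_i$ one at a time. By Lemma 2.2(b) each step leaves a branch with root $v_i$, and the final set is $Z_i$. □

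**Lemma 2.4.** *Suppose that all graphs $H_Z$ have treewidth at most a fixed constant. Given the list of all branches at $u$, a sublist $\mathcal A$ and a set $Z\subseteq V\setminus\{u\}$, one can decide whether $Z$ can be partitioned into members of $\mathcal A$, in time polynomial in $n$ and the length of the list.*

*Proof.* Call a set *good* if it has such a partition. The empty set is good.

Assume first that we know which branches contained in $Z$ are good. By Lemma 2.3(d), $Z$ is good if and only if it can be partitioned into good branches $Z_i\subseteq W_i$, $i=1,\dots,k$. By Lemma 2.3(a), sets $Z_i\subseteq W_i$ partition $Z$ exactly when

- $W_1\cup\dots\cup W_k=Z$ and $P_i\subseteq Z_i$ for all $i$, and
- for each edge $ij$ of $H_Z$, every vertex of $O_{ij}$ lies in exactly one of $Z_i,Z_j$.

So we must choose an item from a list at each vertex of $H_Z$, subject to a constraint on each edge. Dynamic programming over a tree decomposition of bounded width, found by [Bod96], does this in polynomial time.

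To remove the assumption, process the branches in order of increasing size. A branch $W$ is good if and only if $W\setminus Y$ is good for some $Y\in\mathcal A$ with $Y\subseteq W$. All branches inside $W\setminus Y$ have already been processed, so the test above applies. □

**Theorem 2.5.** *TightDB is solvable in polynomial time*

*(a) for all networks of spread at most $3/2$;*

*(b) for networks of spread at most $\rho$ with no $A$ minor, for every fixed $\rho<\infty$ and every fixed apex graph $A$.*

*Proof.* In case (a), Lemma 2.3(b) shows that $H_Z$ has maximum degree at most 2, and hence treewidth at most 2. In case (b), let $A-a$ be planar. By Lemma 2.3(c), $H_Z$ has no $A-a$ minor. Graphs excluding a fixed planar minor have bounded treewidth [RS86]. So Lemma 2.4 applies in both cases.

For fixed $\rho$ there are $O(n^{2\rho})$ cuts of weight at most $\rho\lambda_{\min}$ [KS96], and they can be listed deterministically in polynomial time [NNI97]. We can therefore list the family $\mathcal X$ of nonempty sets $X$ with $d(X)\le\lambda_{\max}$. It contains $V$ and every branch at every vertex.

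For $u\in X\in\mathcal X$, call $(X,u)$ *feasible* if $G[X]$ has a spanning tree rooted at $u$ with the following property. For each $v\ne u$, with parent $p$, the vertex set $Y$ of the subtree at $v$ satisfies $d(Y)=\lambda(p,v)$, both sides being computed in $G$.

Then $(X,u)$ is feasible if and only if $X\setminus\{u\}$ can be partitioned into branches $Y$ at $u$, each having a root $v$ for which $(Y,v)$ is feasible. Lemma 2.4 evaluates this recurrence in order of increasing $|X|$. A cut subtree exists if and only if $(V,u)$ is feasible, for an arbitrary $u$. □

Storing the partitions also yields a cut subtree when there is one.

If $G$ itself has bounded treewidth, no bound on the spread is needed. For unit weights the next statement is due to Borradaile et al. [BCE+20]. We include a proof that covers general weights.

**Proposition 2.6.** *For fixed $k$, MinFDB, and hence TightDB, is solvable in polynomial time in graphs of treewidth at most $k$.*

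*Proof.* Take a tree decomposition of width at most $k$ with $O(n)$ nodes, each of degree at most 3. Assign each edge of $G$ to one node whose bag contains its ends. For $F\subseteq E$ let $F_t$ be the part of $F$ assigned to node $t$. For adjacent nodes $t,t'$, let $L_{tt'}$ be the table of distances between the common vertices of their bags, using only the edges of $F$ assigned to the side of $t$. Its entries lie in $\{0,\dots,n-1,\infty\}$.

Since bag intersections are separators, a shortest path computation gives $L_{tt'}$ from $F_t$ and the tables $L_{t''t}$ with $t''\ne t'$. Conversely, tables obeying these recurrences are the true ones, by induction on the size of the side. In the same way, $F_t$ and all tables directed to $t$ give the distances $\ell_F$ in $(V,F)$ between the vertices of its bag.

Label $t$ by $F_t$ and its at most six tables. There are $n^{O(k^2)}$ labels, consistency is a condition on adjacent labels, and $\sum_{uv\in E}w_{uv}\ell_F(u,v)$ is a sum of terms that each depend on one label. Dynamic programming minimizes this sum subject to $|F|=n-1$. The sum is then finite exactly when $F$ is a spanning tree. □

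## 3 Complexity of the problem for spread above 3/2

Both of our reductions use the following observation.

**Lemma 3.1.** *Let $K\subseteq V$. Suppose that $\lambda(u,v)>\tau$ for all distinct $u,v\in K$, and that $d(\{y\})\le\tau$ for all $y\notin K$. Then $K$ induces a connected subgraph of every cut tree.*

*Proof.* By Proposition 2.1, each edge $pq$ on a tree path between vertices of $K$ has $\lambda(p,q)>\tau$. So $p,q\in K$. □

Planar 3-SAT remains NP-complete when every clause has two or three literals and every variable occurs three times, twice with one sign and once with the other [DJP+94]. We first restate it as an orientation problem.

Subdivide every edge of the variable–clause incidence graph twice, and join every node of degree 2 to a new node $r$. Call the result $\Gamma$. All nodes other than $r$ have degree 3, and $\Gamma-r$ is planar. Clauses with three literals are *triangle nodes*, and all other nodes except $r$ are *square nodes*.

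Each square node has one *special* edge. At a variable, it is the edge of the sign that occurs once. At any other square node, it is either one of the two edges not leading to $r$. An orientation of $\Gamma$ is *valid* if

- at most two edges enter each triangle node, and
- whenever the special edge of a square node enters it, no other edge does.

**Lemma 3.2.** *The formula is satisfiable if and only if $\Gamma$ has a valid orientation. Moreover, at least three edges of $\Gamma$ leave every nonempty set of nodes that avoids $r$.*

*Proof.* Given a satisfying assignment, direct the path of each true literal towards its variable, and the path of each false literal towards its clause. Direct the remaining edges towards $r$. This orientation is valid.

Conversely, in a valid orientation every clause has an outgoing edge on the path of some literal. The two path edges at a subdivision node cannot both enter it, so the whole path is directed towards the variable. No variable is entered by paths of both signs, so all these literals can be made true.

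For the last statement it suffices to treat a connected set $S$. If $S$ induces a tree, then $|S|+2$ edges leave it. Otherwise it contains a cycle, and hence at least four subdivision nodes, all adjacent to $r$. □

Fix a positive integer $s$ and put $t=6s+6$. To build the network $G$, keep $r$ and replace every other node of $\Gamma$ by a *gadget*.

- A triangle node becomes a triangle whose sides have weight $3s+2$. Each vertex is joined to $r$ with weight 2. The three edges of $\Gamma$ at the node are assigned to the three sides.
- A square node becomes a cycle $a,c,b,c'$ whose sides have weight $3s+2$, with a diagonal $ab$ of weight 1. The edges $ra,rb$ have weight 1, and $rc,rc'$ have weight 2. The special edge is assigned to $bc$, and the other two edges to $ac$ and $ac'$.

For every edge $e$ of $\Gamma$ add a vertex $y_e$, its *connector*. For each side $pq$ to which $e$ is assigned, lower the weight of $pq$ by $s$ and join $y_e$ to $p$ and $q$ with weight $s$ each. If $r$ is an end of $e$, join $y_e$ to $r$ with weight $2s$.

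Connectors have weighted degree $4s$, and gadget vertices have weighted degree $t$. The graph $G-r$ is planar, since each gadget or its mirror image fits the cyclic order of the edges at its node. Let $K$ consist of $r$ and the gadget vertices.

**Lemma 3.3.** *Let $X\subseteq V\setminus\{r\}$ meet $K$. Then $d(X)\ge t$. If $d(X)=t$ and $X$ contains some but not all vertices of a gadget, then $X\cap K$ is a single vertex $p$, and $X$ contains no connector adjacent to $p$.*

*Proof.* Suppose first that $X$ splits no gadget. A gadget inside $X$ sends weight 6 to $r$. By Lemma 3.2, at least three connectors have weight $2s$ to each shore. Hence $d(X)\ge6+6s$.

Now let $X$ split a gadget $Q$. Each side with separated ends contributes $3s+2$, when we include the two edges from its ends to its connector, if it has one. Count these contributions, the diagonal if it is cut, and the edges from $X\cap Q$ to $r$. If $|X\cap Q|=1$, the total is $t$. For two vertices of a triangle, or two consecutive vertices of a square, it is $6s+8$. For two opposite vertices or three vertices of a square it is at least $6s+8$.

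So $d(X)=t$ forces $X\cap Q=\{p\}$ and leaves room for no further cut edge. Another vertex of $K$ in $X$ would contribute its edge to $r$. A connector in $X$ adjacent to $p$ would contribute an edge to $K\setminus Q$. □

**Theorem 3.4.** *For every fixed $\rho>3/2$, TightDB is NP-complete for networks of spread at most $\rho$. This holds even if the graph is an apex graph, the weights are bounded by a constant depending on $\rho$, and $\lambda$ takes only two values.*

*Proof.* Choose $s$ with $(6s+6)/(4s)\le\rho$. By Lemma 3.3, $\lambda=t$ for all pairs in $K$. A set $X$ of connectors has $d(X)=4s|X|$, so $\lambda=4s$ for all other pairs. By Lemma 3.2 it remains to show that $G$ has a cut subtree if and only if $\Gamma$ has a valid orientation.

Given a valid orientation, choose in each gadget a vertex $p$ that lies on the sides of all entering edges, with $p\in\{a,b\}$ in a square. Join $p$ to $r$, to the rest of its gadget, and to the connectors of the entering edges. Join the connectors of the edges entering $r$ to $r$. This is a spanning tree of $G$. Its leaves give cuts of weight $t$ or $4s$, as required, and the cut of $rp$ has weight $6+3\cdot2s=t$. So it is a cut subtree.

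Conversely, root a cut subtree at $r$. By Lemma 3.1 it is connected on $K$, so all connectors are leaves. Direct each edge $e$ of $\Gamma$ towards the end that contains the parent of $y_e$.

For a vertex $p$ of a gadget $Q$, let $X_p$ be the vertex set of the subtree at $p$. The parent of $p$ lies in $K$, so $d(X_p)=t$. Suppose that $p$ is the parent of a connector. Then $Q\subseteq X_p$ by Lemma 3.3. For every other $q\in Q$ the set $X_q$ avoids $p$, so $q$ is a leaf by the same lemma. Hence $p$ is adjacent to all other vertices of $Q$ and lies on the side of every entering edge. In a triangle this allows at most two entering edges. In a square it gives $p=a$ or $p=b$. The orientation is therefore valid. □

## 4 Complexity of the problem in planar graphs

By Theorem 2.5, a planar reduction must use unbounded spread unless P = NP. We first prove hardness of an auxiliary problem: given a planar network with weights in unary and a set $U\subseteq E$ of *usable* edges, decide whether some cut tree has all its edges in $U$.

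We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [dBK12]. Here the variables are disjoint segments of a horizontal line. Each clause has at most three literals. Either they are all positive and the clause lies above the line, or they are all negative and it lies below. Clauses are joined to their variables by vertical *legs*, without crossings. By doubling legs, we may assume that each of the $\mu$ clauses has exactly three, numbered from left to right.

### 4.1 The network

A *pair* consists of two vertices joined by an edge, its *rung*. A *ladder with anchor $o$* is a sequence of pairs $P_i=\{p_i^0,p_i^1\}$, together with the *rails* $op_1^\sigma$ and $p_i^\sigma p_{i+1}^\sigma$ for $\sigma=0,1$. The vertices $p_i^\sigma$ form *side* $\sigma$. The *predecessor* of $P_1$ is the set $\{o\}$, and that of $P_{i+1}$ is $P_i$.

**Variables.** Draw a horizontal ladder for each variable, with side 1 on top. The first is anchored at a new vertex $r$. Each later one is anchored at the top vertex of the last pair of the previous ladder. Every ladder has a first pair, then three consecutive pairs for each leg of its variable, in the order of the legs, and then a last pair. Join $r$ to the top vertex of the last pair of the last ladder by an edge, called a *brace*.

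**Clauses.** For a positive clause use top vertices, and for a negative clause use bottom vertices. Name consecutive vertices, from left to right,

$$f',f\ \text{ at the first leg},\qquad o,b,b'\ \text{ at the second leg},\qquad c,c'\ \text{ at the third leg}.$$

Add a ladder with anchor $o$, first pair $\{g_0,g_1\}$ and second pair $\{a_0,a_1\}$, where the subscript gives the side. Add a brace $oa_0$. The vertices introduced so far form the *core*.

For each clause add four more vertices $x_0,x_1,y,y'$, a rung $x_0x_1$, and the *light* edges

$$x_1a_1,\ x_1a_0,\ x_0a_0,\ x_0b,\ x_0b';\qquad yx_0,\ yx_1,\ yc,\ yc';\qquad y'g_1,\ y'a_1,\ y'f,\ y'f'.$$

The edge $x_1a_1$ has weight 2, and the other light edges have weight 1. Braces have weight $\beta=6\mu+1$. The usable edges are all rungs and rails, together with

$$x_1a_1,\quad x_0a_0,\quad x_0b,\quad yx_0,\quad yc,\quad y'g_1,\quad y'f .$$

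**Corrections.** A *standard tree* on the core consists of its rungs and, for each core pair $P$, one link from a vertex $h(P)\in P$ to a vertex of the predecessor of $P$. Links need not be edges of the network. We call $h(P)$ the *hub* of $P$. The tree is *straight* if every link between consecutive pairs of a ladder joins their hubs. Each choice of hubs gives exactly one straight tree.

For a standard tree with distance function $\ell$, put

$$\Phi=\sum_{\text{clauses}}\bigl(\ell(a_0,b)+\ell(a_1,b')+\ell(a_0,c)+\ell(a_1,c')+\ell(g_1,f)+\ell(a_1,f')\bigr)+\beta\sum_{\text{braces }pq}\ell(p,q).$$

In a straight tree, the path between two given vertices visits a sequence of pairs that does not depend on the hubs. It uses the rung of $P$ exactly when its first and last vertices in $P$ differ. Each of these is either $h(P)$ or a fixed vertex, namely an anchor or an end of the path. So on straight trees

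$$\Phi=\text{const}+\sum_P\varphi_P(h(P)),$$

where the values of $\varphi_P$ are polynomially bounded integers that can be read off these paths.

Write $P=\{p,\bar p\}$ so that $\gamma_P=\varphi_P(p)-\varphi_P(\bar p)\ge0$. Divide a *correction* of weight $\gamma_P$ equally among the edges from $p$ to the one or two vertices of its predecessor, inserting a diagonal of the ladder if needed. In every standard tree, this weight contributes to (1.1) a constant, plus $\gamma_P$ if $h(P)=\bar p$. Hence $\Phi$ plus the cost of all corrections has the same value on all straight trees.

**Rails and rungs.** Let $n$ be the number of vertices. Each rail receives, in addition to its correction, a weight $M$ equal to $n$ times the total weight of the light edges, braces and corrections. Each rung receives a weight $N$ equal to $n$ times the total weight of all edges that are not rungs. All weights are polynomially bounded multiples of $1/2$.

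**Planarity.** For a positive clause, stack the rungs $g_1g_0$, $a_1a_0$, $x_1x_0$ above $o$, with subscript 1 on the left. Put $y'$ to the left of $g_1a_1$ and $y$ above $x_1x_0$, and let the brace pass to the right of $g_0$. The edges to the variable ladders can then leave in the left-to-right order

$$y'f',\ y'f;\qquad g_1o,\ g_0o,\ a_0o,\ x_0b,\ x_0b';\qquad yc,\ yc' .$$

The three groups follow the three legs. Negative clauses are mirror images. Each square between consecutive rungs contains at most one diagonal, and the brace at $r$ passes above the whole drawing.

### 4.2 The cut trees of the network

Write $[p,q]$ for the tree path from $p$ to $q$. For a given clause, let $h_a,h_g,h_b,h_c,h_f$ be the hubs of the pairs containing $a_0,g_0,b,c,f$.

**Lemma 4.1.** *The cut trees are exactly the trees that consist of a straight tree on the core and, for each clause, the rung $x_0x_1$ and*

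*(i) an edge from $x_i$ to a vertex of $[h_a,h_b]$, for some $i\in\{0,1\}$;*

*(ii) an edge from $y$ to a vertex of $[x_i,h_c]$;*

*(iii) an edge from $y'$ to a vertex of $[h_g,h_f]$.*

*Proof.* By Proposition 2.1 we have to find the minimizers of (1.1). In any tree the edges other than rungs cost less than $N$ in total, so a minimizer contains all rungs.

In a tree containing all rungs, let a core pair have distance $\delta$ from its predecessor. Without corrections, the two rails between them cost $M(2\delta+2)$, or $M(2\delta+1)$ if the predecessor is an anchor. By the choice of $M$, a minimizer has $\delta=1$ for every pair, and so contains a standard tree. From now on we consider only trees that contain all rungs and a standard tree. Rungs and uncorrected rails have the same cost in all of them.

Fix a clause. Let $p$ be the core vertex nearest to the rung $x_0x_1$, let $x_i$ be the end nearer to $p$, and put $\delta=\ell(x_i,p)\ge1$. The first five light edges cost

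$$6\delta+3+2\ell(p,a_0)+2\ell(p,a_1)+\ell(p,b)+\ell(p,b').$$

Let $\eta$ be the sum of the distances from $y$ to the paths $[x_0,c]$ and $[x_1,c']$. The four edges at $y$ cost

$$\ell(x_0,c)+\ell(x_1,c')+2\eta=2\delta+1+\ell(p,c)+\ell(p,c')+2\eta .$$

Likewise the edges at $y'$ cost $\ell(g_1,f)+\ell(a_1,f')+2\eta'$, where $\eta'$ is the sum of the distances from $y'$ to $[g_1,f]$ and $[a_1,f']$. These two paths lie in the core, so $\eta'\ge2$.

If $\delta=1$, then $y$ lies on neither of its two paths, so $\eta\geq2$. Hence always $8\delta+2\eta\ge12$, with equality only for $\delta=1$ and $\eta=2$. By the triangle inequality, the light edges of the clause cost at least 20 plus its six terms in $\Phi$. Equality holds if and only if

$$\delta=1,\qquad \eta=\eta'=2,\qquad p\in[a_0,b]\cap[a_1,b']\cap[a_0,c]\cap[a_1,c'].\tag{4.1}$$

Up to an additive constant, $z$ is therefore at least $\Phi$ plus the cost of the corrections.

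Suppose the standard tree is not straight. Then the link from the successor of some pair $P$ in its ladder ends at the vertex of $P$ other than $h(P)$. Move this end to $h(P)$. The hubs, and hence the cost of the corrections, stay the same, and every distance changes by at most 1. The path of exactly one brace uses this link, and it becomes shorter. So $\Phi$ drops by at least $\beta-6\mu>0$. Our lower bound is thus minimized exactly by the straight trees, on all of which it has the same value.

In a straight tree the four paths in (4.1) intersect in $[h_a,h_b]$, so the conditions on $\delta$ and $p$ amount to (i). Given (i), the two paths for $y$ intersect in $[x_i,h_c]$, and the two paths for $y'$ intersect in $[h_g,h_f]$. A vertex outside two intersecting tree paths has distance 1 from both exactly when it is adjacent to their intersection. So (4.1) is equivalent to (i)–(iii). Every straight tree can be extended to satisfy these conditions for all clauses, which proves the lemma. □

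**Lemma 4.2.** *The formula is satisfiable if and only if some cut tree consists of usable edges.*

*Proof.* A straight tree is usable exactly when, in each ladder, all hubs lie on the same side. Call a variable true if its hubs are on top. Then $f$, $b$ and $c$ are hubs exactly when the first, second and third literal of their clause, respectively, is true. Also, $h_g=g_1$ if and only if $h_a=a_1$. Note that each path in Lemma 4.1 meets the pairs of its two ends only in those ends.

Suppose that a usable cut tree makes all three literals of a clause false. In (iii) only $y'g_1$ is available, so $h_g=g_1$ and $h_a=a_1$. In (i) only $x_1a_1$ is then available. Now neither $x_0$ nor $c$ lies on $[x_1,h_c]$, so no usable edge satisfies (ii), a contradiction.

Conversely, place the hubs of the variable ladders according to a satisfying assignment. For each clause pick a true literal and use the corresponding row below.

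| True literal | Hubs | (i) | (ii) | (iii) |
|---|---|---|---|---|
| first | $g_0,a_0$ | $x_0a_0$ | $yx_0$ | $y'f$ |
| second | $g_1,a_1$ | $x_0b$ | $yx_0$ | $y'g_1$ |
| third | $g_1,a_1$ | $x_1a_1$ | $yc$ | $y'g_1$ |

By Lemma 4.1 the result is a usable cut tree. □

### 4.3 Unit weights and cycle bases

We remove the weights by means of parallel paths, a device familiar from spanning tree congestion (see [ACD+26]). It also removes the set $U$.

**Theorem 4.3.** *TightDB is NP-complete for simple planar graphs with unit weights.*

*Proof.* Multiply the weights of the network $G$ above by 6, so that they are integers and at least 3. Replace each edge $e$ by $w_e$ parallel paths of length 2, except that for $e\in U$ one of these paths is the edge itself. The resulting unit-weight graph $G'$ is simple, planar and of polynomial size.

A cut of $G'$ weighs at least as much as the cut it induces in $G$. Equality holds if every new vertex is on the same shore as one of its neighbours. So $\lambda$ is unchanged on $V(G)$, where it is at least 3. A set $X$ of new vertices has $d(X)=2|X|$, so $\lambda=2$ for all other pairs.

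By Lemma 3.1, a cut subtree of $G'$ consists of a spanning tree $T\subseteq U$ of $G$, with each new vertex attached as a leaf to one of its neighbours. Such a tree is a cut tree of $G'$ if and only if $T$ is a cut tree of $G$. Lemma 4.2 completes the proof. □

**Corollary 4.4.** *It is NP-complete to decide whether a graph has a minimum cycle basis consisting of the fundamental cycles of a spanning tree, even for simple bipartite planar graphs with unit weights.*

*Proof.* The problem is in NP, because a minimum cycle basis can be computed in polynomial time [Hor87]. The graph $G'$ has no bridge, so its planar dual has no loop. Duality maps the cut space to the cycle space, and the fundamental cuts of a spanning tree to the fundamental cycles of the complementary dual tree. Subdividing every dual edge once gives a simple bipartite planar graph. This doubles all cycle lengths and preserves the fundamental bases. □

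We can now prove the classification announced in the introduction.

**Theorem 4.5.** *Fix a minor-closed class $\mathcal G$ and a bound $\rho\ge1$, rational or infinite. Consider TightDB for positively weighted graphs in $\mathcal G$ of spread at most $\rho$. It is NP-complete if*

*(a) $\mathcal G$ contains all apex graphs and $\rho>3/2$, or*

*(b) $\mathcal G$ contains all planar graphs and $\rho=\infty$.*

*In all other cases it is solvable in polynomial time.*

*Proof.* Theorems 3.4 and 4.3 give (a) and (b). The other cases with $\rho<\infty$ are covered by Theorem 2.5. If $\rho=\infty$ and (b) fails, then $\mathcal G$ has bounded treewidth [RS86], and Proposition 2.6 applies. □

## 5 Conclusion and Further Research

For positive weights, the tightness of the Gomory–Hu bound for MinFDB can be tested in polynomial time up to spread 3/2. Up to this value a maximal branch overlaps at most two others. Just above it three overlaps become possible, and they suffice to encode satisfiability. In planar graphs hardness returns when the spread is unbounded, for cuts and for cycles alike.

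It follows that minimizing a linear function over the edge sets of the cut trees of a network is NP-hard, since we may count the tree edges outside $E$. Unless P = NP, a compact linear formulation of their convex hull, of the kind stated in the preprint [Ste10, Corollary 3.4], therefore cannot be constructed in polynomial time.

Three questions remain open. The algorithm of Theorem 2.5 is much slower than the one known for spread 1, and we do not know whether near-linear time is possible up to 3/2. In planar graphs its exponent grows with $\rho$, and one may ask for a running time of the form $f(\rho)\,n^{O(1)}$. Finally, Lemma 2.3 uses positive weights, so the threshold may be lower if edges of weight zero are allowed.

## References

[ACD+26] S. Atalig, M. Chrobak, C. Dürr, P. Kolman, H. Luu, J. Sgall, and G. Zhu. Two complexity results on spanning-tree congestion problems. arXiv:2601.10881, 2026.

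[BCE+20] G. Borradaile, E.W. Chambers, D. Eppstein, W. Maxwell, and A. Nayyeri. Low-stretch spanning trees of graphs with bounded width. arXiv:2004.08375, 2020.

[BFG+12] H.L. Bodlaender, F.V. Fomin, P.A. Golovach, Y. Otachi, and E.J. van Leeuwen. Parameterized complexity of the spanning tree congestion problem. *Algorithmica*, 64:85–111, 2012.

[BHMS07] F. Bunke, H.W. Hamacher, F. Maffioli, and A. Schwahn. Minimum cut bases in undirected networks. Report, Technische Universität Kaiserslautern, 2007.

[Bod96] H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

[dBK12] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry and Applications*, 22:187–205, 2012.

[DJP+94] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23:864–894, 1994.

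[dP95] J.C. de Pina. *Applications of shortest path methods.* Ph.D. Thesis, University of Amsterdam, 1995.

[DPK82] N. Deo, G.M. Prabhu, and M.S. Krishnamoorthy. Algorithms for generating fundamental cycles in a graph. *ACM Transactions on Mathematical Software*, 8:26–42, 1982.

[DRW26] M. DeVos, D. Rogers, and A. Wesolek. A note on Gomory-Hu trees. arXiv:2612.45294.

[DV94] Y. Dinitz and A. Vainshtein. The connectivity carcass of a vertex subset in a graph and its incremental maintenance. In *Proceedings of STOC*, pages 716–725, 1994.

[GH61] R.E. Gomory and T.C. Hu. Multi-terminal network flows. *J. Soc. Indust. Appl. Math.*, 9:551–570, 1961.

[Hor87] J.D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a graph. *SIAM Journal on Computing*, 16:358–366, 1987.

[Hu74] T.C. Hu. Optimum communication spanning trees. *SIAM Journal on Computing*, 3:188–195, 1974.

[KS96] D.R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43:601–640, 1996.

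[NNI97] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

[NS18] G. Naves and F.B. Shepherd. When do Gomory-Hu subtrees exist? arXiv:1807.07331, 2018.

[Rei16] A. Reich. Minimum strictly fundamental cycle bases of planar graphs are hard to find. *Discrete Applied Mathematics*, 205:150–159, 2016.

[RS86] N. Robertson and P.D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory B*, 41:92–114, 1986.

[Ste10] R. Stephan. An extension of disjunctive programming and its impact for compact tree formulations. arXiv:1007.1136, 2010.
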